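# Optimal Numerical Integration of Products and Analytic Functions of RKHS Elements via Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadrature for a probability measure known through $n$ i.i.d. observations. For a bounded kernel whose covariance eigenvalues decay like $i^{-1/\gamma}$, Chatalic, Schreuder, De Vito and Rosasco showed that about $n^\gamma$ observations suffice to integrate the unit ball of the reproducing kernel Hilbert space (RKHS) at the rate $n^{-1/2}$, up to logarithms. We prove a stronger conclusion under the same assumptions. A single rule with convex weights is minimax optimal, up to constants, for products of $r$ elements of the unit ball, for every $r$ at once. The rate in the number $m$ of nodes changes at $\gamma=(r-2)/(2r-3)$. It is $m^{-1/(2\gamma)}$ above this value, $(\log m/m)^{1/(2\gamma)}$ at it, and $m^{-1-(1/\gamma-3/2)/r}$ below it. When $\gamma\ge1/2$, $n^\gamma$ nodes also give the rate $n^{-1/2}$ for analytic expressions such as $e^f$, uniformly in $f$. For $r\ge3$, these rates are polynomially faster than any that can be obtained by passing to the unit ball of the product kernel.

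## 1 Introduction

Many integrands in statistics and physics are nonlinear expressions of the functions being modelled. Examples are normalizing constants $\int e^f\,d\rho$, Gibbs averages, higher moments and smooth losses. A guarantee for $f$ does not usually transfer to such expressions.

Let $\rho$ be a probability measure on $\mathcal X$ and $\mathcal H$ a real RKHS with kernel $\kappa$. We approximate $\mathrm I(f)=\int f\,d\rho$ by a rule $\mathrm I_w(f)=\sum_i w_if(x_i)$ with at most $m$ nodes. Its *worst-case error in degree $r$* is
$$
\mathcal E_r=\sup_{\|f_1\|,\dots,\|f_r\|\le1}\big|\mathrm I(f_1\cdots f_r)-\mathrm I_w(f_1\cdots f_r)\big|.
$$
The usual error of kernel quadrature is $\mathcal E_1$.

**Quadratures from empirical data.** Chatalic et al. (2023, Theorems 3.5 and 4.6) draw the nodes from an i.i.d. sample of size $n$ by leverage scores and fit the weights by least squares. They obtain $\mathcal E_1=O(\sqrt{\log n/n})$ with $m\asymp n^\gamma\log^{1-\gamma}n$ under polynomial spectral decay, and with $m\asymp\log^2n$ under exponential decay.

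**Objective.** We keep their assumptions and their access to the data, and seek one rule that is optimal in every degree.

### 1.1 Products in Reproducing Kernel Hilbert Spaces

If $\mathcal H$ is a Banach algebra, as Sobolev RKHSs are, then $\mathcal E_1$ controls $\mathcal E_r$. In general it does not.

**Example 1.1.** Let $\rho$ be uniform on $\{-1,1\}$ and $\kappa(x,x')=xx'$. The least-squares weights of Chatalic et al. are $w_i=\bar X x_i/m$, where $\bar X$ is the sample mean. For $f(x)=x$ we have $\mathrm I(f^2)=1$ and $|\mathrm I_w(f^2)|\le|\bar X|$. Thus $\mathcal E_1\to0$ while $\mathcal E_2\to1$.

**Existing approaches.** Products of $r$ unit vectors lie in the unit ball of the kernel $\kappa^r$, so any kernel quadrature can be run with that kernel. However, no rule can guarantee an error of smaller order than $m^{-1/2-(1/\gamma-1)/r}$ on that ball (Remark 4.4). As $r$ grows, this approaches the Monte Carlo rate.

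### 1.2 Summary of Contributions

- We construct a subsampled rule with convex weights which does not need to know the spectral decay.
- We bound its error in all degrees simultaneously, and prove matching lower bounds for every $r$ and every $\gamma<1$. The critical case is included.
- We deduce the optimal exponent for analytic functions of RKHS elements.

For $r=1$ our bound removes the logarithms from the theorem of Chatalic et al. That rate is already known by other methods and cannot be improved. The contribution lies in the degrees $r\ge3$ and in the uniformity over $r$.

**Layout.** Section 2 gives the algorithm. Section 3 states the main rates and compares them with earlier work. Section 4 gives a bound for arbitrary spectra and the lower bounds. Proofs are in the appendix.

## 2 An Algorithm Based on Subsampling

Fix $64\le m\le n$ and put $M=m\lceil\log n\rceil^3$. Write $\phi(x)=\kappa(x,\cdot)$ and $\phi_i=\phi(X_i)$, where $X_1,\dots,X_n$ are the data. Let $\hat\sigma_1\ge\hat\sigma_2\ge\dots$ be the eigenvalues of $\hat C=\frac1n\sum_i\phi_i\otimes\phi_i$.

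### 2.1 Choice of the Subspaces

**Definition 2.1.** Orthogonal projections $Q_l$, $0\le l\le\log_2M$, with nested ranges are *admissible* if
$$
\operatorname{rank}Q_l<2^l,\qquad \operatorname{tr}(Q_l^\perp\hat C)\le3\sum_{j\ge2^l}\hat\sigma_j .
$$

Projections on the leading eigenvectors of $\hat C$ are admissible. Appendix C.2 gives a cheaper choice based on leverage scores. We fix an admissible family, and set $q_0(x)=1$ and $q_l(x)=\|Q_l^\perp\phi(x)\|^2$ for $l\ge1$.

### 2.2 Choice of the Nodes and Weights

We start from $w_i=1/n$ and work in rounds, stopping when the number $S$ of positive weights is at most $m$. In a round, put $N=\min(S,M)$ and $L=\lfloor\log_2N\rfloor$. Form $\lfloor S/N\rfloor$ disjoint batches of $N$ indices with positive weight, and leave the other weights unchanged.

**Blocks.** Let $P_l=Q_{l+1}-Q_l$ for $l<L$, let $P_L=Q_L^\perp$, and write $P_{\le k}=P_0+\dots+P_k$. A *block of degree $r$* is a pair $(l,k)$ with $0\le k\le l\le L$, where we require $k=0$ if $r=1$. For a batch $G$, define a linear map on $\mathbb R^G$ by
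$$
A^G_{rlk}z=\sum_{i\in G}z_iw_i\;P_l\phi_i\otimes P_k\phi_i\otimes(P_{\le k}\phi_i)^{\otimes(r-2)} .
$$
For $r=1$, only the factor $P_l\phi_i$ is kept.

**Budgets.** The *offset* of a block is $y=L-l-(r-1)k$. With $y_0=\lfloor\log_2(L+1)\rfloor$, its *budget* is $B=N/(256r^2h)$, where
$$
h=\min\big\{(1+|y|)^2(1+k)^2,\ \ (1+|y|)^2(1+l-k)^2,\ \ (1+|y-y_0|)^2(L+1)\big\}.
$$
Each of the three terms serves one regime of the main theorem.

**Update.** Let $E\subseteq\mathbb R^G$ be the subspace of vectors $z$ such that

- (a) $\sum_{i\in G}z_iw_iq_l(X_i)=0$ for $0\le l\le L$;
- (b) for every degree and every block, $z$ is orthogonal to the $\lfloor B\rfloor$ leading right singular vectors of $A^G_{rlk}$.

Draw a standard Gaussian vector $g$, and let $z$ be the Euclidean projection of $8g$ onto $E\cap[-1,1]^G$. Repeat until at least $N/2$ coordinates equal $\pm1$. Change the sign of $z$ if necessary, so that at least $N/4$ coordinates equal $-1$. Then replace $w_i$ by $w_i(1+z_i)$ for $i\in G$.

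**Lemma 2.2.** *Each draw is accepted with probability at least $1/2$. The weights remain nonnegative with sum one, and each round leaves at most $7S/8$ positive weights. At the start of each round,*
$$
\sum_iw_iq_l(X_i)=t_l:=\frac1n\sum_iq_l(X_i),\qquad0\le l\le L .
$$
*Given the past, the accepted vector satisfies $\Pr(|\langle v,z\rangle|>s\|v\|)\le4e^{-s^2/128}$ for all $v\in\mathbb R^G$ and $s>0$.*

**Complexity.** Degrees $r>\sqrt N/16$ impose no constraint, so (b) is a finite list. The Gram matrix of $A^G_{rlk}$ is a weighted entrywise product of Gram matrices of projected features, so no tensor is formed.

If only the degrees up to a fixed bound are wanted, the others can be omitted from (b). With the projections of Appendix C.2, the expected cost is then $\tilde O(nm)$ kernel evaluations, $\tilde O(nm^2)$ arithmetic operations, and $\tilde O(n/m)$ convex quadratic programs in $\tilde O(m)$ variables.

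## 3 Main Results

### 3.1 Assumptions

The assumptions are those of Chatalic et al., with the kernel normalized.

**Assumption 3.1 (Independent samples).** The points $X_1,\dots,X_n$ are i.i.d. with law $\rho$.

**Assumption 3.2 (Bounded kernel).** The space $\mathcal H$ is separable, $\phi$ is measurable, and $\sup_x\|\phi(x)\|\le1$.

A general bound $K$ is handled by rescaling, which multiplies $\mathcal E_r$ by $K^r$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $C=\int\phi\otimes\phi\,d\rho$.

**Assumption 3.3 (Polynomial decay).** For some $\gamma\in(0,1)$ and $a_\gamma>0$, $\sigma_i\le a_\gamma i^{-1/\gamma}$.

**Assumption 3.4 (Exponential decay).** For some $\beta,a_\beta>0$, $\sigma_i\le a_\beta e^{-\beta i}$.

We leave out $\gamma=1$, since Monte Carlo on $m$ points already gives the rate $m^{-1/2}$ in every degree.

### 3.2 Main Rates

Put $\gamma_1=0$ and $\gamma_r=(r-2)/(2r-3)$ for $r\ge2$. Thus $\gamma_3=1/3$, $\gamma_4=2/5$, and $\gamma_r$ increases to $1/2$. Define
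$$
\psi_r(m)=\begin{cases}m^{-1/(2\gamma)}&\text{if }\gamma>\gamma_r,\\ (\log m/m)^{1/(2\gamma)}&\text{if }\gamma=\gamma_r,\\ m^{-1-(1/\gamma-3/2)/r}&\text{if }\gamma<\gamma_r.\end{cases}
$$

**Theorem 3.5 (Main result).** *Let Assumptions 3.1 and 3.2 hold, let $64\le m\le n$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the rule of Section 2 satisfies the following for all $r\ge1$ simultaneously.*

- *Under Assumption 3.3,*
$$\mathcal E_r\le c_r\log(2/\delta)\big(\psi_r(m)+n^{-1/2}\big).$$
- *Under Assumption 3.4, with an absolute constant $c_0>0$,*
$$\mathcal E_r\le c_r\log(2/\delta)\big(\exp(-c_0\beta m^{1/r})+n^{-1/2}\big).$$

*The constants $c_r$ depend only on $r$ and on the two decay parameters. Under Assumption 3.3 with $\gamma\ge1/2$, one can take $c_r=c(\gamma,a_\gamma)\,r^9$.*

The polynomial growth of $c_r$ allows summation over the degrees.

**Corollary 3.6 (Analytic functions).** *Let Assumptions 3.1–3.3 hold. With probability at least $1-\delta$, for every power series $\Psi(t)=\sum_\nu b_\nu t^\nu$ in any number $d$ of variables with $\|\Psi\|:=\sum_\nu|b_\nu||\nu|^9<\infty$,*
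$$
\sup_{\|f_1\|,\dots,\|f_d\|\le1}\big|(\mathrm I-\mathrm I_w)\Psi(f_1,\dots,f_d)\big|\le c(\gamma,a_\gamma)\,\|\Psi\|\log(2/\delta)\big(m^{-\min\{1/(2\gamma),\,1\}}+n^{-1/2}\big).
$$

**Optimality.** Theorem 4.3 shows that $\psi_r(m)+n^{-1/2}$ is the minimax rate, even among rules with arbitrary nodes and signed weights. In the worst case, the number of nodes needed for the rate $n^{-1/2}$ in the three regimes is therefore of order
$$
n^\gamma,\qquad n^\gamma\log n,\qquad n^{r\gamma/(2+(2r-3)\gamma)} .
$$
Under exponential decay it is of order $\log^rn$. The exponent in Corollary 3.6 cannot be improved for $\Psi=\exp$.

### 3.3 Related Work

| Method | Integrands | Rate in $m$ under Assumption 3.3 |
|---|---|---|
| Monte Carlo | all degrees | $m^{-1/2}$ |
| Leverage scores (Chatalic et al.) | $r=1$ | $(\log m/m)^{1/(2\gamma)}$ |
| Volume sampling, subsampled least squares, positive rules | $r=1$ | $m^{-1/(2\gamma)}$ |
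| Any bound through the unit ball of $\kappa^r$ | degree $r\ge2$ | at best $m^{-1/2-(1/\gamma-1)/r}$ |
| Theorem 3.5 | all degrees | $\psi_r(m)$, optimal |
| Corollary 3.6 | analytic functions | $m^{-\min\{1/(2\gamma),1\}}$ |

**Random designs and positive rules.** Leverage-score quadrature goes back to Bach (2017). For a known measure, the rate $m^{-1/(2\gamma)}$ in degree one follows from Belhadji et al. (2020) or Dolbeault et al. (2023). Hayakawa et al. (2022) obtain convex weights by recombination. Neumayer et al. (2026) reach the optimal spectral bound with positive weights. All these results concern the unit ball of one Hilbert space.

**Sampling discretization.** Temlyakov (2018) transfers integration rates to powers of a function when the class has an algebra property. Without that property, the bounds of Moeller and Ullrich (2021) for squares, and of Kosov and Temlyakov (2023) for powers and Lipschitz compositions, are no faster than $m^{-1/2}$.

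**Coresets.** Karnin and Liberty (2019) expand analytic functions of an inner product in tensor powers and obtain the error $O(\sqrt d/m)$ in dimension $d$. Liberty et al. (2026) prove related bounds for softmax attention. We use the same expansion. Here the dimension may be infinite, and the spectrum controls the features only on average.

**Origin of the tools.** Projecting a Gaussian vector to obtain a partial coloring is due to Rothvoss (2017). Iterating the update $w_i(1+z_i)$ is the sparsification scheme of Reis and Rothvoss (2020). Removal of leading singular directions appears in Larsen (2019), and the divergence formula in Appendix B.1 in Meyer and Woodroofe (2000). Sharing a codimension among dyadic blocks is Maiorov's technique from the theory of widths.

**Summary.** What we add to these tools is a decomposition of the moment tensor by its two finest spectral scales, together with budgets that are optimal in all degrees at once. The lower bounds show that this decomposition loses only constants.

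## 4 Theoretical Analysis

### 4.1 Products and Moment Tensors

For $T\in\mathcal H^{\otimes r}$, let $\|T\|_\vee=\sup_{\|f_s\|\le1}|\langle T,f_1\otimes\dots\otimes f_r\rangle|$ be the injective norm. The reproducing property gives
$$
\mathcal E_r=\Big\|\int\phi^{\otimes r}d\rho-\sum_iw_i\phi_i^{\otimes r}\Big\|_\vee. \tag{1}
$$
Quadrature with the kernel $\kappa^r$ measures the same tensor in the larger Hilbert norm.

### 4.2 Rates for an Arbitrary Spectrum

Call a block *active* if $2^y<2^{r+8}r^2h$. We will see that the other blocks contribute no error. For a nonnegative sequence $t=(t_l)$, put
$$
\Theta_r(N;t)=\frac1N\sum_{y\in\mathbb Z}\ \max_{\substack{(l,k)\text{ active}\\ \text{with offset }y}}h\,2^{l/2}\sqrt{t_lt_k},
$$
where an empty maximum is zero. Let $\tau_0=1$ and $\tau_l=\sum_{j\ge2^l}\sigma_j$ for $l\ge1$, and define
$$
\bar\Theta_r(m)=\sup_{N\ge m}\,(N/m)^{1/3}\,\Theta_r(N;\tau).
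$$

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, for all $r\ge1$,*
$$
\mathcal E_r\le c\log(2r/\delta)\big(r^5\,\bar\Theta_r(m)+r^8n^{-1/2}\big),
$$
*where $c$ is an absolute constant.*

Theorem 3.5 follows from this bound and the next lemma.

**Lemma 4.2.** *Under Assumption 3.3, $\bar\Theta_r(m)\le c(r,\gamma,a_\gamma)\psi_r(m)$, and the constant is at most $c(\gamma,a_\gamma)r^3$ when $\gamma\ge1/2$. Under Assumption 3.4, $\bar\Theta_r(m)\le c(\beta,a_\beta)r^3\exp(-c_0\beta m^{1/r})$.*

### 4.3 Lower Bounds

**Theorem 4.3.** *Fix $r\ge1$, $\gamma\in(0,1)$ and $a_\gamma>0$. There is $c>0$ such that the following hold for all $m\ge2$ and $n\ge1$.*

1. *For some pair $(\kappa,\rho)$ satisfying Assumptions 3.2 and 3.3, every rule with $m$ nodes and real weights has*
$$\mathcal E_r\ge c\,\psi_r(m)\qquad\text{and}\qquad\sup_{\|f\|\le1}|(\mathrm I-\mathrm I_w)e^f|\ge c\,\psi_r(m).$$
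2. *Every procedure that builds a rule from $\kappa$ and $n$ i.i.d. samples has $\mathbb E\,\mathcal E_r\ge cn^{-1/2}$ for some such pair.*

*Under Assumption 3.4, both statements hold with $\psi_r(m)$ replaced by $\exp(-c'm^{1/r})$, where $c$ and $c'$ depend on $r,\beta,a_\beta$.*

Taking $r=1$, or $r$ large, shows that the exponent in Corollary 3.6 is optimal.

**Remark 4.4 (The product kernel).** Let $r\ge2$. For some pair satisfying Assumptions 3.2 and 3.3, every $m$-node rule has error at least $c\,m^{-1/2-(1/\gamma-1)/r}$ on the unit ball of $\kappa^r$. For $r\ge3$, this exceeds $\psi_r(m)$ by a power of $m$. For instance, when $\gamma=1/2$, reaching $n^{-1/2}$ on that ball takes at least of order $n^{r/(r+2)}$ nodes, whereas Theorem 3.5 uses $\sqrt n$ nodes for all $r$.

## 5 Conclusion

Boundedness and polynomial spectral decay determine the minimax quadrature error for products of every degree, and one subsampled rule attains it. For $\gamma\ge1/2$, nonlinear analytic integrands need no more nodes, in order of magnitude, than linear ones. The algorithm is heavier than independent leverage-score sampling, since it solves quadratic programs. We have not optimized its constants or tested it numerically.

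## Structure of the Appendix

Appendix A decomposes the error of one round. Appendix B proves the main results. Appendix C contains the spectral computations, and Appendix D lists the concentration inequalities we use. Unless stated otherwise, $c$ is an absolute constant whose value may change.

## A Deterministic Error Bound

Consider one round, with vectors $z^G$ for its batches, and with $w$ denoting the weights at its start. The round changes the moment tensor of order $r$ by $\Delta_r=\sum_G\sum_{i\in G}z^G_iw_i\phi_i^{\otimes r}$. Put $Z_{lk}=\sum_G\|A^G_{rlk}z^G\|_\vee$.

We will use the following observation. *For fixed $r$ and $y$, a block is determined by any one of $k$, $l$ and $l-k$.*

**Lemma A.1 (Error decomposition).**
$$
\|\Delta_r\|_\vee\le r^2\sum_y\ \max_{(l,k)\text{ active with offset }y}Z_{lk}.
$$

*Proof.* For each $k\le L$, the vectors $(P_k\phi_i)_{i\in G}$ span a space of dimension less than $2^{k+1}$, and so do the vectors $(P_{\le k}\phi_i)_{i\in G}$. For $k<L$ this follows from the rank of $Q_{k+1}$, and for $k=L$ from $N<2^{L+1}$. Hence
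$$
\operatorname{rank}A^G_{rlk}\le2^{l+1+(r-1)(k+1)}\le N2^{r-y}.
$$
For an inactive block this is at most $B$, so (b) gives $Z_{lk}=0$. The case $r=1$ now follows from the triangle inequality.

Let $r\ge2$ and $\|f_s\|\le1$. Expand $\prod_s\langle f_s,\phi_i\rangle$ as the sum over $(l_1,\dots,l_r)$ of $\prod_s\langle f_s,P_{l_s}\phi_i\rangle$. For each multi-index, let $a$ be the first position of its largest entry $l$. Let $b$ be the first position of the largest entry $k$ among the remaining positions.

Fix a quadruple $(a,b,l,k)$ that occurs. The conditions on each other entry $l_s$ involve that entry alone, and reduce to either $l_s\le k$ or $l_s\le k-1$. The corresponding terms of $\langle\Delta_r,f_1\otimes\dots\otimes f_r\rangle$ therefore sum to
$$
\sum_G\Big\langle A^G_{rlk}z^G,\ P_lf_a\otimes P_kf_b\otimes\bigotimes_{s\ne a,b}f_s'\Big\rangle,
$$
where $f'_s$ is $P_{\le k}f_s$ or $P_{\le k-1}f_s$. This is at most $\|P_lf_a\|\|P_kf_b\|Z_{lk}$ in absolute value.

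Among the blocks with a given offset, the values of $l$ are distinct and so are those of $k$. By Cauchy–Schwarz, the sum of $\|P_lf_a\|\|P_kf_b\|$ over these blocks is at most one. Summing over $y$ and $(a,b)$ completes the proof. ∎

## B Proofs of the Main Results

### B.1 Analysis of One Round

*Proof of Lemma 2.2.* Condition (a) imposes $L+1\le N/8$ constraints, because $N\ge64$. For (b), bound $1/h$ by the sum of the reciprocals of its three terms. By the observation in Appendix A, the number of constraints is at most
$$
\frac N{256}\sum_{r\ge1}\frac1{r^2}\sum_{y\in\mathbb Z}\frac1{(1+|y|)^2}\Big(\frac{\pi^2}6+\frac{\pi^2}6+1\Big)<\frac N8 .
$$
Thus $\dim E\ge3N/4$.

Let $z(g)$ be the projection of $8g$ onto the polytope $E\cap[-1,1]^G$, and let $F(g)$ be the face containing $z(g)$ in its relative interior. The points projecting into the relative interior of a face $F$ form a convex set, namely that relative interior plus the normal cone. On this set, the map is the orthogonal projection onto the affine hull of $F$. There are finitely many such sets and their boundaries are null, so $\operatorname{div}z(g)=8\dim F(g)$ almost everywhere. The map $z$ is Lipschitz, so Gaussian integration by parts gives
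$$
8\,\mathbb E\dim F(g)=\mathbb E\langle g,z(g)\rangle\le\mathbb E\|g\|_1\le N .
$$
Hence $\dim F(g)\le N/4$ with probability at least $1/2$. On that event, at least $\dim E-\dim F(g)\ge N/2$ coordinates equal $\pm1$.

The function $g\mapsto\langle v,z(g)\rangle$ is odd and $8\|v\|$-Lipschitz, so (D1) applies. Conditioning on acceptance at most doubles probabilities, and the sign change preserves absolute values. This proves the tail bound.

The weights stay nonnegative since $z_i\ge-1$. The batches cover at least $S/2$ indices and each loses at least a quarter of them. Finally, $L$ never increases from one round to the next, so (a) gives the stated identities. The identity for $l=0$ says that the weights sum to one. ∎

**Lemma B.1.** *Conditionally on everything before a round with batch size $N$, for all $p\ge1$,*
$$
\big\|\,\|\Delta_r\|_\vee\big\|_{L^p}\le c\sqrt p\,r^5\,\Theta_r(N;t).
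$$

*Proof.* Fix a block and a batch. Write $A=A^G_{rlk}$ and $t^G_l=\sum_{i\in G}w_iq_l(X_i)$. We have $\|P_l\phi_i\|^2\le q_l(X_i)$ and $\|P_{\le k}\phi_i\|\le1$. The nuclear norm of $A$ is at most the sum of its column norms, so
$$
\|A\|_*\le\sum_{i\in G}w_i\sqrt{q_l(X_i)q_k(X_i)}\le\sqrt{t_l^Gt_k^G}.
$$
This includes $r=1$, because $q_0=1$. By (b), the restriction of $A$ to $E$ has operator norm at most
$$
\frac{\|A\|_*}{\lfloor B\rfloor+1}\le s_G:=\frac{\sqrt{t_l^Gt_k^G}}B .
$$
For a unit tensor $\xi$, we can thus write $\langle Az,\xi\rangle=\langle z,v\rangle$ on $E$ with $\|v\|\le s_G$, and the tail bound of Lemma 2.2 applies.

The tensor $Az$ lies in a fixed tensor product of $r$ spaces of dimension at most $2^{l+1}$. Take a $1/(2r)$-net of each unit sphere, of size at most $(1+4r)^{2^{l+1}}$. Replacing one factor at a time shows that $\|Az\|_\vee$ is at most twice the maximum over products of net points. The logarithm of their number is at most $cr^22^l$. By (D2),
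$$
\big\|\,\|Az^G\|_\vee\big\|_{L^p}\le c\,s_G\big(r2^{l/2}+\sqrt p\big).
$$
Cauchy–Schwarz and Lemma 2.2 give $\sum_Gs_G\le\sqrt{t_lt_k}/B$. Apply the last display with $p+l$ in place of $p$, and use $p+l\le p2^l$. This yields
$$
\|Z_{lk}\|_{L^{p+l}}\le c\,r\sqrt p\;2^{l/2}\sqrt{t_lt_k}/B .
$$

Now fix an offset, and let $D$ be the maximum of the right-hand side over its active blocks. We may assume $D>0$. These blocks have distinct values of $l$, so
$$
\mathbb E\Big(\frac{\max Z_{lk}}{2D}\Big)^p\le1+\sum\mathbb E\Big(\frac{Z_{lk}}{2D}\Big)^{p+l}\le1+\sum_{l\ge0}2^{-p-l}\le2 .
$$
Thus $\|\max Z_{lk}\|_{L^p}\le4D$. Insert this in Lemma A.1 and use $1/B=256r^2h/N$. ∎

### B.2 Proofs of the Upper Bounds

We first record a crude estimate for the constant sequence $\mathbf 1$. There are at most $rL+1$ offsets, and each satisfies $|y-y_0|\le rL$. The third term in the definition of $h$ gives
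$$
\Theta_r(N;\mathbf 1)\le r^3(L+1)^4N^{-1/2}\le c\,r^3(L+1)^{-1/2}N^{-1/3}. \tag{2}
$$

*Proof of Theorem 4.1.* We control three events, each failing with probability at most $\delta/3$.

*Sampling error.* Apply (D3) to $\phi_i^{\otimes r}$ at level $\delta/(6r^2)$. With probability at least $1-\delta/3$, for all $r$,
$$
\Big\|\int\phi^{\otimes r}d\rho-\frac1n\sum_i\phi_i^{\otimes r}\Big\|_\vee\le c\sqrt{\log(2r/\delta)/n}. \tag{3}
$$

*Empirical spectrum.* For $l\ge1$, let $\Pi_l$ project on the $2^l-1$ leading eigenvectors of $C$, or on all of them if there are fewer. Admissibility and Ky Fan's principle give $t_l\le\frac3n\sum_i\|\Pi_l^\perp\phi_i\|^2$. The summands lie in $[0,1]$ and have mean $\tau_l$.

Put $u=\log(3/\delta)$. By (D4) and a union bound, with probability at least $1-\delta/3$ we have $t_l\le6\tau_l+3(u+l)/n$ for all $l$. The case $l=0$ is trivial. Condition on such data and on the projections $Q_l$.

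In a round, let $\varepsilon=\sqrt{3(u+L)/n}$. Since $t_l\le1$, we have $\sqrt{t_l}\le\min(1,\sqrt{6\tau_l})+\varepsilon$. It follows that $\sqrt{t_lt_k}\le6\sqrt{\tau_l\tau_k}+2\varepsilon$. By (2) and $N\ge m$,
$$
\Theta_r(N;t)\le c\,(m/N)^{1/3}W_r,\qquad W_r:=\bar\Theta_r(m)+r^3\sqrt{u/n}.
$$

*Sum over the rounds.* For each integer $i\ge0$, at most one round starts with $m(8/7)^i<S\le m(8/7)^{i+1}$. Only indices $i\le8\log n$ occur. In that round,
$$
(m/N)^{1/3}\le(7/8)^{i/3}+1/\log n .
$$
The sum of these bounds is at most an absolute constant. Lemma B.1 and Minkowski's inequality therefore show that the total change $\|\frac1n\sum_i\phi_i^{\otimes r}-\sum_iw_i\phi_i^{\otimes r}\|_\vee$ has $L^p$ norm at most $c\sqrt p\,r^5W_r$.

Take $p=\log(6r^2/\delta)$. By Markov's inequality, the total change exceeds $e$ times this bound with probability at most $\delta/(6r^2)$. A union bound over $r$, together with (1) and (3), proves the theorem. ∎

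*Proof of Theorem 3.5.* Combine Theorem 4.1 with Lemma 4.2, and use $\log(2r/\delta)\le r\log(2/\delta)$. ∎

*Proof of Corollary 3.6.* Assumption 3.3 remains true when $\gamma$ is replaced by $\max(\gamma,1/2)$. Apply Theorem 3.5 with that value. Since $|f_s|\le1$ pointwise, the series $\Psi(f_1,\dots,f_d)$ converges uniformly. Its constant term is integrated exactly, so the error is at most $\sum_{\nu\ne0}|b_\nu|\,\mathcal E_{|\nu|}$. ∎

### B.3 Proofs of the Lower Bounds

Here and in Appendix C we write
$$
\alpha=1/\gamma,\qquad\theta=\alpha/2-1,\qquad\omega=\tfrac12-(r-2)\theta .
$$
The sign of $\omega$ is that of $\gamma-\gamma_r$, and $\theta+\omega/r=(\alpha-3/2)/r$. In this subsection, constants may depend on $r$ and on the decay parameters.

**A grid.** Let $\Gamma=[a]\times[b]^{r-1}$ carry total mass $\mu$, spread uniformly. For $\eta\in(0,1]$, give its points the features
$$
\phi(x)=r^{-1/2}(\eta e_{x_1},e_{x_2},\dots,e_{x_r})\in\mathbb R^a\oplus(\mathbb R^b)^{r-1},
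$$
which have norm at most one. Our spaces $\mathcal X$ consist of disjoint grids with mutually orthogonal features, and one further point with $\phi=0$ that carries the remaining mass. A function $\langle v,\phi(\cdot)\rangle$ has RKHS norm at most $\|v\|$. By Cauchy–Schwarz, the contribution of $\Gamma$ to the covariance is bounded, in the Loewner order, by
$$
\mu\operatorname{diag}\big(\eta^2a^{-1}\mathrm{Id}_a,\ b^{-1}\mathrm{Id}_{(r-1)b}\big). \tag{4}
$$

Suppose that $\Gamma$ contains at most $|\Gamma|/2$ nodes. Then some line $[a]\times\{(x_2^*,\dots,x_r^*)\}$ has at least $a/2$ points that are not nodes. Let $D$ be the set of their first coordinates. Define, on $\Gamma$,
$$
f_1=\eta(ra)^{-1/2}\mathbf 1\{x_1\in D\},\qquad f_s=r^{-1/2}\mathbf 1\{x_s=x_s^*\}\quad(s\ge2),
$$
and extend these functions by zero. They lie in the unit ball and their product vanishes at every node. Hence
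$$
\mathcal E_r\ge\mathrm I(f_1\cdots f_r)\ge\frac{\mu\eta\sqrt a}{2r^{r/2}|\Gamma|}. \tag{5}
$$

The function $\prod_s(e^{f_s/r}-1)$ also vanishes at the nodes, and is at least $r^{-r}\prod_sf_s$. It is a signed sum of $2^r$ functions $e^f$ with $\|f\|\le1$. So the lower bound (5), divided by $(2r)^r$, also holds for exponentials.

*Proof of Theorem 4.3.* Let $T=rd$ for an integer $d\ge1$. For each $0\le k\le d$ (only $k=0$ if $r=1$), put $l=T-(r-1)k\ge k$ and take a grid with
$$
a=2^l,\qquad b=2^k,\qquad\mu=\epsilon\,b^{1-\alpha},\qquad\eta^2=(a/b)^{1-\alpha}.
$$
Here $\epsilon=\min\{a_\gamma(2r)^{-\alpha},\,1-2^{1-\alpha}\}$. The masses sum to at most one, and each grid has $2^T$ points.

The values of $l$ are distinct, and so are those of $k$. The direct sum of the matrices (4) therefore has eigenvalues $\epsilon2^{-i\alpha}$, $i\ge0$, with multiplicities at most $r2^i$. Hence $\sigma_j\le\epsilon(2r/j)^\alpha\le a_\gamma j^{-\alpha}$. If grid $k$ has at most $2^{T-1}$ nodes, (5) gives the lower bound
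$$
c\,2^{-T}2^{-\theta l-(\theta+1/2)k}=c\,2^{-\alpha T/2}\,2^{-\omega k}.
$$

- If $\omega>0$, take the least $d$ with $2^T\ge2m$ and use $k=0$. The bound is $cm^{-\alpha/2}$.
- If $\omega<0$, take the same $d$ and use $k=d$. The bound is $cm^{-\alpha/2-\omega/r}=c\,\psi_r(m)$.
- If $\omega=0$, take the least $d$ with $(d+1)2^T\ge2m$. One of the $d+1$ grids has at most $2^{T-1}$ nodes, and $2^T\le cm/\log m$. The bound is $c(\log m/m)^{\alpha/2}$.

Under exponential decay, use one grid with $a=b=J=\lceil(2m)^{1/r}\rceil$, $\eta=1$ and $\mu=\min(1,a_\beta)e^{-\beta rJ}$. The covariance has rank at most $rJ$ and norm at most $\mu$, so Assumption 3.4 holds. Then (5) gives $c\exp(-c'm^{1/r})$.

For the second statement, take $\mathcal X=\{0,1\}$ and $\phi(x)=bx$, with $b>0$ small enough that the assumptions hold for every $\rho$. Then $b^{-r}\mathrm I_w(\phi^r)$ estimates $\rho(\{1\})$ with error at most $b^{-r}\mathcal E_r$. Le Cam's two-point bound for the Bernoulli parameters $1/2$ and $1/2+1/(8\sqrt n)$ shows that the expected error is at least $cn^{-1/2}$ for one of them. ∎

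*Proof of Remark 4.4.* In the polynomial construction, take the least $d$ with $2^T\ge2m$. The grid $k=d$ has $a=b=J=2^d$ and $\eta=1$. Let $D$ be the set of its points that are not nodes, and let $e^{(s)}_i$ be the basis vectors of the $s$-th summand of its feature space. The tensor
$$
J^{-r/2}\sum_{x\in D}e^{(1)}_{x_1}\otimes\dots\otimes e^{(r)}_{x_r}
$$
has Hilbert norm at most one and represents the function $(rJ)^{-r/2}\mathbf 1_D$. This function vanishes at the nodes. Its integral is at least $cJ^{1-\alpha-r/2}$, and $J^r\asymp m$. ∎

## C Auxiliary Results

### C.1 Bounds on the Spectral Sums

*Proof of Lemma 4.2.* Write $j=l-k$. Every active block satisfies
$$
y\le c_1r+\min\{4\log_2(1+k),\ 4\log_2(1+j),\ y_0\} \tag{6}
$$
for an absolute constant $c_1$. To see this, insert each term of $h$ in the inequality $2^y<2^{r+8}r^2h$. Then use $(1+x)^2\le c2^{x/2}$ for $x\ge0$, with $x=y$ or $x=y-y_0$, and $L+1<2^{y_0+1}$. When $x<0$, the corresponding bound is trivial.

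Each bound on $\Theta_r(N;\tau)$ below, multiplied by $N^{1/3}$, is nonincreasing for $N\ge64$. Its value at $N=m$ therefore bounds $\bar\Theta_r(m)$.

**Polynomial decay.** We have $\tau_l\le a2^{-(\alpha-1)l}$ for all $l\ge0$, where $a=a(\gamma,a_\gamma)$. Thus
$$
2^{l/2}\sqrt{\tau_l\tau_k}\le a\,2^{-\theta l-(\alpha-1)k/2}=a\,2^{-\theta L}\,2^{\theta y-\omega k}. \tag{7}
$$
Except in the case $\omega=0$, we bound the maximum in $\Theta_r$ by a sum.

*Case $\theta\le0$, that is, $\gamma\ge1/2$.* Here $2^{-\theta l}\le N^{-\theta}$. Since $y\ge-(r-1)k$, (6) gives $1+|y|\le cr(1+k)$. The first term of $h$ yields
$$
\Theta_r(N;\tau)\le c\,a\,r^3N^{-1-\theta}\sum_{k\ge0}(1+k)^5\,2^{-(\alpha-1)k/2}\le c(\gamma,a_\gamma)\,r^3N^{-\alpha/2}.
$$

In the remaining cases $\theta>0$, and constants may depend on $r,\gamma,a_\gamma$.

*Case $\omega>0$.* By (6), (7) and the first term of $h$,
$$
\Theta_r(N;\tau)\le cN^{-1-\theta}\sum_{k\ge0}(1+k)^22^{-\omega k}\sum_{y\le c_1r+4\log_2(1+k)}(1+|y|)^22^{\theta y}.
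$$
The inner sum is bounded by a polynomial in $k$, so the double sum is finite. The bound is $cN^{-\alpha/2}$.

*Case $\omega<0$.* Put $\theta'=\theta+\omega/r=(\alpha-3/2)/r>0$. Since $rk=L-y-j$, the right-hand side of (7) equals $a2^{-\theta'L}2^{\theta'y-|\omega|j/r}$. Repeat the previous computation with the second term of $h$, and with $(\theta',|\omega|/r,j)$ in place of $(\theta,\omega,k)$. The bound is $cN^{-1-\theta'}$.

*Case $\omega=0$.* The right-hand side of (7) does not depend on $k$. The third term of $h$ gives
$$
\Theta_r(N;\tau)\le cN^{-1-\theta}(L+1)\sum_{y\le y_0+c_1r}(1+|y-y_0|)^22^{\theta y}\le c\Big(\frac{\log N}N\Big)^{\alpha/2}.
$$

**Exponential decay.** For $r\ge2$, (6) implies $y\le c_2r+j$ with $c_2$ absolute. Hence $rl=L-y+(r-1)j\ge L-c_2r$. For $r=1$ we have $k=0$ and $l=L-y\ge L-c_1$. In both cases, every active block has $2^l\ge2c_0N^{1/r}$ for an absolute $c_0>0$. Since $\tau_l\le c(\beta,a_\beta)e^{-\beta2^l}$ and $\tau_k\le1$, (2) gives
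$$
\Theta_r(N;\tau)\le c(\beta,a_\beta)\,r^3N^{-1/3}\exp(-c_0\beta N^{1/r}).\qquad∎
$$

### C.2 Nyström Approximation

This subsection is used only for the cost estimate. The recursive leverage-score sampler of Musco and Musco (2017), run with target rank $M$, has the following guarantee. With probability at least $1-\delta'$, it selects $s=O(M\log(M/\delta'))$ landmarks using $O(ns)$ kernel evaluations and $O(ns^2)$ operations, and the projection $P$ on their features satisfies
$$
\|P^\perp\hat CP^\perp\|\le\frac1M\sum_{j>M}\hat\sigma_j .
$$
A compression of $\hat C$ has $j$-th eigenvalue at most $\hat\sigma_j$. Hence $\operatorname{tr}(P^\perp\hat C)\le2\sum_{j>M}\hat\sigma_j$.

Let $Q_l$ project on the $2^l-1$ leading eigenvectors of $P\hat CP$ in the range of $P$, or on all of them if there are fewer. For $2^l\le M$,
$$
\operatorname{tr}(Q_l^\perp\hat C)\le\operatorname{tr}(P^\perp\hat C)+\sum_{j\ge2^l}\hat\sigma_j\le3\sum_{j\ge2^l}\hat\sigma_j .
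$$
This family is admissible. Using it adds $\delta'$ to the failure probability.

## D Concentration Inequalities

**(D1)** If $g$ is a standard Gaussian vector and $F$ is $\Lambda$-Lipschitz, then $\Pr(|F(g)-\mathbb EF(g)|>s)\le2e^{-s^2/(2\Lambda^2)}$.

**(D2)** If $Y_1,\dots,Y_J$ satisfy $\Pr(|Y_i|>s\Lambda)\le4e^{-s^2/128}$ for all $s>0$, then $\|\max_i|Y_i|\|_{L^p}\le c\Lambda(\sqrt{\log J}+\sqrt p)$ for $p\ge1$. This follows by integrating the union bound.

**(D3)** (Pinelis, 1994, Theorem 3.5.) For i.i.d. vectors of norm at most one in a separable Hilbert space, the average of $n$ of them is within $2\sqrt{2\log(2/\delta)/n}$ of its expectation with probability at least $1-\delta$.

**(D4)** For i.i.d. $Y_i\in[0,1]$ with mean $\tau$, $\Pr(\sum_{i\le n}Y_i>2n\tau+x)\le e^{-x}$. This follows from $\mathbb Ee^{\sum_i Y_i}\le e^{(e-1)n\tau}$ and Markov's inequality.
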